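# Mixtures of Binary $k$-Interaction Models have the Expected Dimension for Large $N$ and $k$ outside a Thin Strip below $N/2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study mixtures of $m$ distributions of $N$ binary variables, each with interactions of order at most $k$. With $d=\sum_{j\le k}\binom Nj$, such a mixture has $md-1$ parameters. We prove that the model has dimension $\min\{md,2^N\}-1$ for every $m$, provided that $k\ge2$ and either $N\ge 20k$, or $N$ exceeds an absolute constant and $k\le N/2-4\sqrt{N\ln N}$. The case $k=1$ is a theorem of Catalisano, Geramita and Gimigliano, and the case $k\ge(N-1)/2$ is elementary. So for large $N$ only $O(\sqrt{N\ln N})$ of the $N$ interaction orders remain open. Under the same hypotheses the mixture is generically identifiable whenever $(m+1)d\le 2^N$. The proof distributes the tangent spaces of the components over blocks of the sample space and fills the blocks exactly.

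## 1 Introduction

The dimension is the most basic measure of the size of a statistical model. It determines whether the model satisfies polynomial constraints and whether its parameters are locally identifiable. For a mixture model the dimension can be smaller than the count of parameters suggests, and it is usually difficult to rule out such a defect.

Let $\mathcal X=\{0,1\}^N$, and let $\mathcal E^k$ be the family of positive distributions on $\mathcal X$ whose logarithm is a polynomial of degree at most $k$. Thus $\mathcal E^1$ is the independence model and $\mathcal E^2$ is the fully connected Ising model. We consider

$$\mathcal M^k_m:=\Big\{\sum_{i=1}^m\alpha_if_i:\ \alpha_i\ge0,\ \sum_i\alpha_i=1,\ f_i\in\overline{\mathcal E^k}\Big\},\qquad d:=\sum_{j=0}^k\binom Nj .$$

G. Montúfar (2010, 2013) bounded the number of components for which $\mathcal M_m^k$ is the whole probability simplex. The 2010 paper ends by asking for the dimension of $\mathcal M^k_m$ when there are fewer components. The expected answer is

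$$\dim\mathcal M^k_m=\min\{md,\,2^N\}-1. \tag{1}$$

For $k=1$, M. V. Catalisano et al. (2011) proved (1), with the single exception $N=4$, $m=3$. For $k\geq 2$ two general methods give partial answers. The tropical method of J. Draisma (2008), applied to these models by Montúfar & Morton (2017), gives (1) when $m$ Hamming balls of radius $k$ pack or cover $\mathcal X$. The stationarity argument of Blomenhofer & Casarotti (2023) gives (1) when $|m-2^N/d|\ge d$. The latter leaves open the values of $m$ near $2^N/d$, from which all other cases would follow. It gives no case with $md\le2^N$ once $d^2\geq2^N$, that is, for $k$ above roughly $0.11N$. We know of no earlier result that covers all $m$ and all large $N$ for any fixed $k\ge2$.

We prove (1) for all $m$ when $2\le k\le N/20$, and for all $m$ when $N$ is large and $2\le k\le N/2-4\sqrt{N\ln N}$ (Theorem 6).

A small example shows the starting point. For $N=5$ and $k=2$ we have $d=16$. When a component approaches a point measure along product distributions, its tangent space approaches the space of all functions on a ball of radius two. Two antipodal balls partition the cube, so $\mathcal M_2^2$ has full dimension. Such perfect partitions almost never exist.

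We therefore keep Montúfar's idea of decomposing the sample space, but let many components share each block. Every tangent space is degenerated into pieces that live on different blocks, and each piece can still be multiplied by a generic member of $\mathcal E^k$. The main new tool, Lemma 9, shows that on a symmetric block a piece of moderate dimension is transversal to the others, even when there is no room to spare. These pieces fill exactly the space left by the larger ones. What remains is to choose the degenerations so that each block receives the right total dimension.

## 2 Preparations

In this section we translate (1) into linear algebra and collect the degenerations that we need.

Let $V_j\subseteq\mathbf C^{\mathcal X}$ be the space of polynomial functions of degree at most $j$. The set $T:=\exp(V_k)$ is an algebraic torus, and it acts on functions by pointwise multiplication. *Generic* means in a dense Zariski open set. For $\mathcal Y\subseteq\mathcal X$ we regard $\mathbf C^{\mathcal Y}$ as the space of functions vanishing outside $\mathcal Y$.

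**Definition 1. (Rank of a family)** *The* rank *of a family of subspaces $Z_1,\dots,Z_m\subseteq\mathbf C^{\mathcal Y}$ is*
$$\rho(Z_1,\dots,Z_m):=\max_{p_1,\dots,p_m\in T}\dim(p_1Z_1+\dots+p_mZ_m).$$
*Its* load *is $\sum_i\dim Z_i$. The family has* maximal rank *if its rank is the minimum of its load and $|\mathcal Y|$.*

The maximum is attained for generic $p_1,\dots,p_m$.

**Proposition 2. (Dimension as a rank)** *We have $\dim\mathcal M^k_m=\rho(V_k,\dots,V_k)-1$, with $m$ copies of $V_k$.*

*Proof of Proposition 2.* The cone over $\mathcal M_m^k$ is the closure of the semialgebraic set of all sums $\sum_ie^{w_i}$ with real $w_i\in V_k$. The differential of this parametrization has image $\sum_ie^{w_i}V_k$, and the positive real points are Zariski dense in $T$. □

It therefore suffices to prove (1) for $m=\lfloor 2^N/d\rfloor$ and $m=\lceil 2^N/d\rceil$.

A *degeneration* of $Z$ is a limit $\lim_{t\to\infty}e^{tw}Z$ in the Grassmannian, with $w\in V_k$ real, or the result of several such limits.

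**Lemma 3. (Rules for the rank)**

1. *Replacing a member of a family by a degeneration does not increase the rank.*
2. *Suppose that $\mathcal Y$ is partitioned into blocks and that each $Z_i$ is a direct sum of pieces supported on single blocks. Then the rank is the sum, over the blocks, of the ranks of the families of pieces.*
3. *If $\sum_{i<a}p_iZ_i$ generically contains $\mathbf C^{\mathcal O}$, then replacing $Z_a$ by its restriction to $\mathcal Y\setminus\mathcal O$ does not change the rank.*

*Proof of Lemma 3.* The dimension of a sum of subspaces is lower semicontinuous, which gives the first rule. In the second, each block attains its rank on a dense open subset of $T^m$, and these subsets intersect. The third follows by working modulo $\mathbf C^{\mathcal O}$. □

The next lemma adapts the argument of Blomenhofer & Casarotti (2023), which builds on B. Ådlandsvik (1988). A *flip* is a substitution $x_i\mapsto1-x_i$ in some of the coordinates.

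**Lemma 4. (Stationarity)** *Let $\mathcal Y$ be a subcube, and let $Z_1,\dots,Z_m\subseteq \mathbf C^{\mathcal Y}$ have dimension at most $d$ and be invariant under the flips of $\mathcal Y$. Let $Z\subseteq\mathbf C^{\mathcal Y}$ be any subspace. For generic $W=\sum_ip_iZ_i$, either $W\cap Z=0$ or $\operatorname{codim}W\le d\dim Z$.*

*Proof of Lemma 4.* Suppose that $W\cap Z\ne0$ generically. As long as an additional copy of some $Z_i$ increases the generic dimension of $W\cap Z$, add that copy to the family. This happens at most $\dim Z$ times.

In the enlarged family, $W\cap Z=(W+p_i'Z_i)\cap Z$ for generic $p_i'$. Hence $W\cap Z$ is unchanged when $p_i$ is replaced by $p_i'$. This holds for every $i$, so $W\cap Z$ is generically constant.

The vectors that lie in the generic $W$ thus form a nonzero subspace. It is invariant under $T$, so it is a coordinate subspace. It is also invariant under flips, so it is $\mathbf C^{\mathcal Y}$. The added copies have contributed at most $d\dim Z$ dimensions. □

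We write $|x|=\sum_ix_i$ and $e_j=\binom Nj$. The set $\mathcal Y_r=\{x:|x|=r\}$ is called *level* $r$. The rank formula for inclusion matrices, D. H. Gottlieb (1966), gives

$$\dim V_j|_{\mathcal Y_r}=e_{\min\{j,\,r,\,N-r\}}. \tag{2}$$

**Lemma 5. (Placements)** *Let $k<N/2$, let $R$ be a set of levels, and let $r_0,\dots,r_k\in R$ satisfy $e_j\le|\mathcal Y_{r_j}|$. Suppose that a real polynomial $\varphi$ of degree at most $k$ satisfies*
$$\varphi(r_k)>\dots>\varphi(r_0)>\varphi(r)\qquad\text{for all other }r\in R.$$
*Then the restriction of $V_k$ to the levels in $R$ degenerates to $\bigoplus_{j=0}^kV_j|_{\mathcal Y_{r_j}}$.*

In this situation we say that the component *places type $j$ on level $r_j$*. That piece has dimension $e_j$.

*Proof of Lemma 5.* Take $w=\varphi(|x|)$. For $f\in V_j$, the function $f\prod_{i>j}(|x|-r_i)$ belongs to $V_k$. It vanishes on the levels $r_i$ with $i>j$, and on level $r_j$ it is a nonzero constant times $f$. So the limit contains $V_j|_{\mathcal Y_{r_j}}$. By (2), these pieces have total dimension $d$. □

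## 3 The Dimension of Mixtures

The following theorem is our main result.

**Theorem 6. (Expected dimension)** *There is an absolute constant $N_0$ such that*
$$\dim\mathcal M^k_m=\min\{md,2^N\}-1\qquad\text{for all }m\ge1$$
*in each of the following cases:*

*(a) $2\le k\le N/20$;*

*(b) $N\ge N_0$ and $2\le k\le N/2-4\sqrt{N\ln N}$;*

*(c) $(N-1)/2\le k\le N$ and $k\geq1$.*

Case (c) is immediate. The function $\chi=(-1)^{|x|}$ belongs to $T$, and $V_k+\chi V_k$ contains every character of $\mathcal X$.

**Corollary 7. (Interior points and identifiability)** *Let $k<N$ and let $(N,k)$ be as in Theorem 6.*

1. *$\mathcal M_m^k$ has interior points in the probability simplex if and only if $m\ge2^N/d$.*
2. *If $(m+1)d\le2^N$, then a generic mixture of $m$ members of $\mathcal E^k$ determines its weights and components up to order.*

*Proof of Corollary 7.* The first item follows directly from the theorem. For the second we use a theorem of Massarenti & Mella (2024). Let an irreducible variety of dimension $n$ span $\mathbf P^M$, with $(m+1)(n+1)\le M+1$. If its Gauss map is generically finite and its $(m+1)$-th secant variety has the expected dimension, then it is $m$-identifiable.

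We apply this to the projective closure of $T$. Its tangent space at $p$ is $pV_k$, so it suffices to show that $pV_k=V_k$ only for constant $p$. Suppose that $p$ has a nonzero Fourier coefficient at $S\neq\emptyset$. Multiply $p$ by the character of a set of size $\min\{k,N-|S|\}$ disjoint from $S$. The product has degree greater than $k$. □

### Filling a level exactly

We begin with a bound on the singular locus of a hypersurface in $T|_{\mathcal Y}$ whose equation involves every point of $\mathcal Y$. The use of valuations follows Bieri & Groves (1984).

**Lemma 8. (Singular loci are small)** *Let $\mathcal Y\subseteq\mathcal X$, and let $\mu\in\mathbf C^{\mathcal Y}$ vanish nowhere on $\mathcal Y$. Let $\Sigma\subseteq T|_{\mathcal Y}$ be an irreducible locally closed subvariety such that*
$$\sum_{x\in\mathcal Y}\mu(x)p(x)v(x)=0\qquad\text{for all }p\in\Sigma,\ v\in V_k. \tag{3}$$
*Then $2\operatorname{codim}\Sigma\ge\dim V_{k-1}|_{\mathcal Y}$.*

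*Proof of Lemma 8.* The coordinates $p(x)$ generate the function field of $\Sigma$. Choose a transcendence basis among them, and give its members rationally independent real values. This defines a valuation that is trivial on $\mathbf C$, and we extend it to a real valuation $\nu$ of the function field.

Put $w(x)=\nu(p(x))$. Expanding in a $\mathbf Q$-basis $\{\alpha_j\}$ of the span of these values, we get $w=\sum_j\alpha_jw_j$. Here the $w_j\in\mathbf Q^{\mathcal Y}$ are linearly independent, and there are at least $\dim\Sigma$ of them.

An integer vector $a$ orthogonal to $V_k|_{\mathcal Y}$ satisfies $\prod_xp(x)^{a(x)}=1$. So it is orthogonal to $w$, and hence to each $w_j$. The complex span $L$ of the $w_j$ is therefore a subspace of $V_k|_{\mathcal Y}$ of codimension at most $\operatorname{codim}\Sigma$. Moreover, if $w(x)=w(y)$, then every member of $L$ takes the same value at $x$ and $y$.

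Let $\ell\in V_1$ be injective on $\mathcal X$. We claim that the map
$$V_{k-1}|_{\mathcal Y}\to(V_k|_{\mathcal Y}/L)^2,\qquad f\mapsto(f,\ell f),$$
is injective, which proves the lemma. Suppose that $f\neq0$ lies in its kernel. By (3), $\sum_x\mu(x)f(x)p(x)=0$ in the function field. So the least value of $w$ on the support of $f$ is attained at two points $x\ne y$. Then $f(x)=f(y)\neq0$ and $\ell(x)f(x)=\ell(y)f(y)$, contrary to the choice of $\ell$. □

We call a subspace $Z$ *light* if $4\dim Z\le e_{k-1}$, and *heavy* otherwise.

**Lemma 9. (Light pieces are transversal)** *Let $\mathcal Y$ be a level, and let $Z_1,\dots,Z_m,Z\subseteq\mathbf C^{\mathcal Y}$ be invariant under permutations of the variables. If $Z$ is light, then*
$$\rho(Z_1,\dots,Z_m,Z)=\min\{|\mathcal Y|,\ \rho(Z_1,\dots,Z_m)+\dim Z\}.$$

*Proof of Lemma 9.* Suppose not, and put $W=\sum_ip_iZ_i$. For generic $p_1,\dots,p_m,p$, both spaces
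$$K=Z\cap p^{-1}W,\qquad C=(W+pZ)^\perp$$
are nonzero. Orthogonality refers to the standard bilinear form.

The set of points at which all members of $K$ vanish is the same for all generic parameters. It is invariant under permutations of the variables, and these act transitively on $\mathcal Y$. Hence it is empty. The same holds for $C$. We can thus fix generic $p_1,\dots,p_m$ and $p=p_0$, and choose $f_0\in K$ and $\lambda_0\in C$ that vanish nowhere on $\mathcal Y$.

Now let only $p\in T|_{\mathcal Y}$ vary, and consider the pairing
$$\beta_p:W^\perp\times Z\to\mathbf C,\qquad\beta_p(\lambda,f)=\sum_x\lambda(x)p(x)f(x).$$
Its largest rank $s$ is attained at $p_0$, and $s<\dim Z$. Choose $s$-dimensional subspaces $\Lambda\subseteq W^\perp$ and $F\subseteq Z$ on which $\beta_{p_0}$ is nondegenerate.

For $p$ in a Zariski neighborhood of $p_0$, the restriction of $\beta_p$ to $(\Lambda\oplus\mathbf C\lambda_0)\times(F\oplus\mathbf Cf_0)$ has rank exactly $s$. Its two kernels are spanned by unique vectors $\lambda_p\in\lambda_0+\Lambda$ and $f_p\in f_0+F$, which are regular functions of $p$. Differentiate the identity $\beta_p(\lambda_p,f_p)=0$ along $pe^{tv}$. The terms containing the derivatives of $\lambda_p$ and $f_p$ vanish, and we obtain
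$$\sum_x\lambda_p(x)f_p(x)p(x)v(x)=0\qquad\text{for all }v\in V_k.$$

The map $p\mapsto(\lambda_p,f_p)$ takes values in a space of dimension $2s$. So its fiber through $p_0$ has an irreducible component $\Sigma$ of codimension at most $2s$. On $\Sigma$, equation (3) holds with $\mu=\lambda_0f_0$.

If $V_k|_{\mathcal Y}=\mathbf C^{\mathcal Y}$, then (3) is impossible. Otherwise (2) and Lemma 8 give $4s\ge e_{k-1}\ge4\dim Z$, which is again impossible. □

For heavy pieces we need some spare room, but a polynomially small fraction of the level is enough.

**Lemma 10. (Independence with spare room)** *Let $N$ be sufficiently large, $k\ge N/20$ and $0<\eta<1$. Let $\mathcal Y$ be a level, and let $Z_1,\dots,Z_M\subseteq\mathbf C^{\mathcal Y}$ be invariant under permutations of the variables. Suppose that each has dimension at most $\eta^4N^{-3}|\mathcal Y|$ and that the load is at most $(1-\eta)|\mathcal Y|$. Then the rank equals the load.*

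We prove Lemma 10 in the Appendix.

### Interactions of low order

For case (a) the blocks are subcubes. Let $V_j^n$ be the space of polynomial functions of degree at most $j$ on an $n$-dimensional subcube. With $w=\pm x_1$, it degenerates to $V_j^{n-1}$ on one half and $V_{j-1}^{n-1}$ on the other, and we may choose which half gets which. This is the recursion of Ulam's searching game with lies, see J. Spencer (1992), and our use of it is modeled on the Horace method of Alexander & Hirschowitz (1995). By itself it cannot always balance the two halves. Pairwise interactions remove this obstruction.

**Lemma 11. (Cutting a component)** *Let $2\le k<n$, and let $s$ be an integer with $\dim V_{k-1}^{n-1}\le s\le\dim V_k^{n-1}$. Let $\mathcal A\subseteq\{0,1\}^n$ satisfy $|\mathcal A|\dim V_k^n<2^{n-1}$. Then $V_k^n$ degenerates to $\mathbf C^{\mathcal B}$ for a set $\mathcal B$ that is disjoint from $\mathcal A$ and has exactly $s$ points with $x_1=0$.*

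*Proof of Lemma 11.* Write a function as the pair of its restrictions to $x_1=0$ and $x_1=1$. For $S\subseteq\{2,\dots,n\}$ put $x^S=\prod_{i\in S}x_i$, and identify $S$ with its indicator vector. A basis of $V_k^n$ consists of $(x^S,0)$ and $(0,x^S)$ for $|S|<k$, together with $(x^S,x^S)$ for $|S|=k$.

Let $\omega=\sum_{i\ge2}2^ix_i$ and $c\notin\mathbf Z$, and take the quadratic weight $w=-(1-x_1)\omega-cx_1$. After rescaling, $(x^S,0)$ tends to $(\delta_S,0)$, and $(0,x^S)$ is unchanged. The vector $(x^S,x^S)$ tends to $(\delta_S,0)$ if $\omega(S)<c$, and to $(0,x^S)$ otherwise. These limits are linearly independent. Since $\omega$ is injective, some choice of $c$ puts exactly $s$ of them in the first half.

A second degeneration, by an injective linear function, gives a coordinate subspace $\mathbf C^{\mathcal B}$ with the same dimensions in the two halves. Flips of $x_2,\dots,x_n$ preserve $V_k^n$ and its set of degenerations. After a random flip, the expected size of $\mathcal A\cap\mathcal B$ is at most $|\mathcal A||\mathcal B|/2^{n-1}<1$. □

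*Proof of Theorem 6(a).* For $N\ge20k$ the entropy bound gives $d\le2^{0.2864N}$. Since $N\ge40$, we also have $4k\le N/5\le2^{0.09N}$. Therefore
$$2^N\ge4k\,2^kd^3. \tag{4}$$

Start with $m\ge\lfloor2^N/d\rfloor$ copies of $V_k$, and halve the cube $k$ times. After $j$ rounds, each subcube will carry a coordinate subspace $\mathbf C^{\mathcal A}$ with $|\mathcal A|\le jd$, and pieces $V_i^{N-j}$ with $k-j\le i\le k$. There will be at least $A_j$ pieces of each of the degrees $k$ and $k-j$, where
$$A_0=m,\qquad A_{j+1}=(A_j-a-1)/2,\qquad a=(2k+1)d.$$
By (4), $A_j\ge m/2^k-a-1>kd^2\geq a$ for all $j\le k$.

To carry out a round on a subcube, set aside $a$ pieces of degree $k$. Split the other pieces of each degree alternately in the two possible ways. Together with $\mathbf C^{\mathcal A}$, they give the two halves loads that differ by at most $(2j+1)d\le a$.

Now split the pieces that were set aside, applying Lemma 11 to at most one of them. Its hypothesis holds by (4). Their contribution to the difference of the loads can be any integer of the appropriate parity in $[-a,a]$. So we can make the two loads differ by at most one, and the stated properties persist.

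After $k$ rounds, every subcube has load at most $2^{N-k}$ if $md\le2^N$, and load at least $2^{N-k}$ if $md\ge2^N$. By Lemma 3 it remains to show that each subcube carries a family of maximal rank.

Add the pieces of positive degree one at a time, and then $\mathbf C^{\mathcal A}$. By Lemma 4, either all these sums are generically direct, or the result has codimension at most $kd^2$. Then add the pieces of degree zero, of which there are more than $kd^2$. Since $T$ spans all functions, each of them raises the rank by one until the subcube is full. In both cases the rank is maximal. □

### Interactions of high order

Once $k$ is a large multiple of $N/20$, there are too few components for Lemma 4 to be useful. We use the levels as blocks instead.

*Proof of Theorem 6(b).* By (a) we may assume $k>N/20$. Let $|md-2^N|<d$, and let $N$ be large. All implied constants are absolute.

**Step 0: estimates.** Put $g=N/2-k\ge4\sqrt{N\ln N}$. Hoeffding's inequality gives $d\le2^NN^{-32}$, and hence $m\ge N^{31}$.

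Let $j_0$ be the largest $j\le k$ with $4e_j\le e_{k-1}$, so that the light types are $0,\dots,j_0$. The ratio $e_{j-1}/e_j$ is at most $1-2g/N$ for $j\le k$, and at least $1/21$ for $k-\sqrt N\le j\le k$. It follows that
$$k-\sqrt N\le j_0\le k-2,\qquad d\le Ne_{j_0}. \tag{5}$$
Since $e_0=1$ and $e_{j+1}\le Ne_j$, every integer $a\geq0$ has a *greedy expansion* as a sum of at most $a/e_{j_0}$ copies of $e_{j_0}$ and at most $N$ copies of each $e_j$ with $j<j_0$.

Put $c=N/2+1/4$. List the levels as $s_k,s_{k-1},\dots,s_{k-N}$ in order of increasing distance from $c$, so that $|s_i-c|=(k-i)/2+1/4$. Their sizes $B_i=\binom N{s_i}$ are nondecreasing in $i$. The levels $s_i$ and $s_{i+2}$ are adjacent, and $B_{i+2}\le3B_i$ for $i\ge-4\ln N$.

For $1\le i\le k$, the number $h=\min\{s_i,N-s_i\}$ is at least $i+g-1/2$. We have $B_{i-1}/B_i\ge h/(N-h+1)$ and $e_{i-1}/e_i=i/(N-i+1)$. Therefore
$$\frac{e_{i-1}}{B_{i-1}}\le\frac ih\,\frac{e_i}{B_i}\le\Big(1-\frac gN\Big)\frac{e_i}{B_i}. \tag{6}$$
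Since $me_k\le2^{N+1}\le NB_k$, this yields
$$me_i\le N\exp\big(-(k-i)g/N\big)B_i\qquad(0\le i\le k). \tag{7}$$

The $k+2$ consecutive levels $s_{-1},\dots,s_k$ form the *window*, and the others are *outer*. We call $s_i$ and its index $i$ *central* if $k-i\le4\sqrt{N\ln N}$. By Stirling's formula, each central level has at least $2^NN^{-9}$ points. By Hoeffding's inequality, all other levels together have at most $2^{N+1}N^{-8}$ points.

We shall give every level other than $s_k$ a load equal to its size, and put heavy pieces only on central levels.

**Step 1: the outer levels.** We fill these one after another, starting with the one farthest from $c$. By Lemma 3(3), a filled level can be deleted when later components are degenerated.

Let $r$ be the farthest remaining level, and let $j\le j_0$. We first find an order of the remaining levels that assigns type $j$ to $r$. With $u=\lfloor k/2\rfloor-1$, consider
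$$\varphi_\varepsilon(z)=-\big((z-r)^2+\varepsilon\big)(z-c)^{2u},\qquad\varepsilon\ge0.$$
Among the remaining levels, $r$ has the largest value for $\varepsilon=0$ and the smallest for large $\varepsilon$. So for some $\varepsilon$, at most $k-j$ other levels lie strictly above $r$ and at least $k-j$ lie weakly above it. At most $k$ levels share any one value. Thus a small perturbation of degree at most $k$ breaks the ties so that exactly $k-j$ levels precede $r$.

This order keeps the other types near the center. Fix a type $j'\ne j$ and put $\delta=|s_{j'}-c|\le u+2$. Away from $r$, the factor $(z-r)^2+\varepsilon$ varies by a ratio of at most $N^2$. So a level $z\ne r$ with $|z-c|>\delta N^{1/u}$ comes after all of $s_{j'},\dots,s_k$. Since $\delta N^{1/u}\le\delta+2\ln N$, type $j'$ is assigned to a level $s_i$ with $i\ge j'-4\ln N$. By (5), this level is central if $j'$ is heavy. By (7),
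$$me_{j'}\le NB_{j'}\le N^4B_i. \tag{8}$$

Now subtract the load already on level $r$ from its size, and expand the difference greedily. For each summand $e_j$, use one new component with the order just found. The size conditions of Lemma 5 hold, by (8) and because $e_j\le|\mathcal Y_r|$.

The outer levels have at most $2^{N+1}\exp(-N/800)$ points in total. So the number of components used in this step is at most
$$2^{N+1}\exp(-N/800)/e_{j_0}+N^3\le mN^{-20}.$$
By (8), the pieces that fall on $s_i$ while other levels are being filled have load at most $N^{-16}B_i$. In particular, the differences that we expand are nonnegative.

Each outer level ends up with light pieces only, and with load equal to its size. By Lemma 9 it is filled, which justifies deleting it.

**Step 2: orders on the window.** Only the window remains. A placement omits one of its levels, and we say that this level gets type $-1$, with $e_{-1}=0$.

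A function on $k+2$ consecutive integers is a polynomial of degree at most $k$ exactly when it is orthogonal to the vector of coefficients $(-1)^t\binom{k+1}t$, $0\le t\le k+1$. Summation by parts shows that a given strict order is induced by such a polynomial whenever the partial sums of these coefficients, taken in that order, have both signs. Either of the following conditions guarantees this:

* (O1) The first two levels are adjacent, and the second is strictly closer to the midpoint of the window.
* (O2) The last three levels are $s_1,s_0,s_{-1}$, in this order.

For (O2), note that $s_0$ and $s_{-1}$ are the ends of the window, and $s_1$ is adjacent to $s_{-1}$.

**Step 3: switches.** For $-1\le i<k$ and $0\le j\le j_0$, a *switch of kind $(i,j)$* is a component placed as follows.

* Types $j$ and $-1$ go to the levels $s_i$ and $s_k$. We decide in Step 5 which goes where, and we call the piece of type $j$ *movable*.
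* Types $k-1$ and $k$ go, respectively, to $s_{k-1},s_{k-3}$ or to $s_{k-2},s_{k-4}$. We choose a pair that avoids $s_i$.
* The other types go to the other levels of the window, in increasing order of the index.

Both settings of a switch satisfy (O1). A piece on $s_{i'}$ that is not movable has type at most $i'+4$. In particular, heavy pieces go to central levels.

Put $\beta_i=N^{-3}B_i$ for central $i$, and $\beta_i=B_i$ for the other levels of the window. For each $-1\le i<k$, reserve $\lceil3\beta_i/e_{j_0}\rceil$ switches of kind $(i,j_0)$, and $N$ switches of kind $(i,j)$ for every $j<j_0$.

We have $\sum_i\beta_i=O(2^NN^{-3})$. So by (5) there are $O(m/N^2)$ switches, and their movable pieces have total dimension $S=O(2^NN^{-3})$. By (7), their other pieces put load $O(B_i/N)$ on $s_i$.

**Step 4: the remaining components.** Let $M$ be the number of components not yet used. Each of them places type $i$ on $s_i$ for every noncentral $i$ in the window, and distributes the other types over the central levels by some permutation. By (O2), every permutation is allowed. By (7), these components put load at most $N^{-15}B_i$ on a noncentral level $s_i$.

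Let $f_i$ be the load on $s_i$ determined so far. It excludes the movable pieces and the permuted pieces. We have shown that $f_i=O(B_i/N)$ throughout the window. Define targets for the permuted pieces by
$$b_i=B_i-f_i-\beta_i\quad(i<k\text{ central}),\qquad\sum_{i\text{ central}}b_i=M\sum_{i\text{ central}}e_i .$$
The total load of all components is $md$. Hence
$$b_k=B_k-f_k+(md-2^N)-S+\sum_{\substack{i<k\\ i\text{ central}}}\beta_i+\sum_{\substack{i\ge-1\\ i\text{ noncentral}}}(B_i-f_i).$$
Thus $b_i=(1+O(1/N))B_i$ for every central $i$, including $i=k$.

The increasing rearrangement $(b_i^*)$ satisfies the same estimate. Since $g\to\infty$, (6) shows that $Me_i/b_i^*$ increases with $i$. The two vectors have equal sums, so $(Me_i)$ majorizes $(b_i)$. Therefore $(b_i)$ is a convex combination of permutations of $(Me_i)$, and by Carathéodory's theorem at most $N$ permutations are needed.

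Multiply the coefficients of this combination by $M$, and round them up or down to integers with sum $M$. Use these integers as the numbers of components with each permutation. The permuted pieces then put on $s_i$ a load within $Nd$ of $b_i$.

**Step 5: setting the switches.** For $i<k$, let $a_i$ be the amount by which the load of $s_i$ still falls short of $B_i$. For noncentral $i$ we have $0\le a_i\le\beta_i$. For central $i$ we have $\beta_i/2\le a_i\le2\beta_i$, because $Nd\le2^NN^{-31}$ and $\beta_i\ge2^NN^{-12}$.

Expand $a_i$ greedily. For each summand $e_j$, let a switch of kind $(i,j)$ put its movable piece on $s_i$. There are enough switches for this. All other movable pieces go to $s_k$.

Every level other than $s_k$ now has load equal to its size, so $s_k$ has load $B_k+md-2^N$. No piece is larger than its level, so Lemma 5 applies to all the placements.

Noncentral levels carry only light pieces. A central level $s_i$ with $i<k$ carries light pieces of load at least $\beta_i/2$. The level $s_k$ receives light pieces of load at least $\beta_{k-1}\geq\beta_k/2$ from the switches of kind $(k-1,j_0)$. So on every central level the heavy pieces have load at most $(1-N^{-4})B_i$, and each has dimension at most $d\le N^{-23}B_i$.

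Lemma 10 with $\eta=N^{-4}$ shows that the heavy pieces on each level are generically independent. Adding the light pieces by Lemma 9, we find that every level has maximal rank. By Lemma 3,
$$\rho(V_k,\dots,V_k)\ge(2^N-B_k)+\min\{B_k,\ B_k+md-2^N\}=\min\{2^N,md\}.$$
Proposition 2 completes the proof. □

## 4 Concluding Remarks

We have shown the following.

- Mixtures of the binary $k$-interaction model have no dimension defect, for any number of components, in the ranges of Theorem 6. These include every fixed $k\ge2$ with $N\ge20k$, and in particular the fully connected Ising model on at least $40$ variables.
- In the same ranges, $\lceil2^N/d\rceil$ is the least number of components for which the model has interior points. Generic identifiability holds for all $m\le\lfloor2^N/d\rfloor-1$, Corollary 7.

Some questions remain open.

- We have not settled the strip $N/2-4\sqrt{N\ln N}<k<(N-1)/2$. Towards its upper end $2^N/d$ is bounded, and there are too few components to provide the switches.
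- We have not computed $N_0$. This leaves the finitely many further pairs with $N<N_0$ and $N/20<k<(N-1)/2$. We know of no defective case with $k\ge2$.
- Lemma 9 uses only that a group preserving $V_k$ and the given subspaces acts transitively on the block. It may therefore help with other hierarchical models that have enough symmetry.

## Appendix

This appendix contains the proof of Lemma 10. The letter $C$ denotes absolute constants. We put $q=4N$, and for a random matrix $H$ we write $\|H\|_q=(\mathbf E\|H\|^q)^{1/q}$, where $\|\cdot\|$ is the operator norm.

We use the noncommutative Khintchine inequality of F. Lust-Piquard (1986) and A. Buchholz (2001) in the following form. Let the $p(y)$ be independent and uniform on the unit circle, and let the $H_y$ be fixed matrices with at most $2^N$ rows and columns. Then
$$\Big\|\sum_yp(y)H_y\Big\|_q\le C\sqrt N\,\max\Big\{\Big\|\sum_yH_yH_y^*\Big\|,\Big\|\sum_yH_y^*H_y\Big\|\Big\}^{1/2}. \tag{9}$$
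We combine it with decoupling in the manner of J. A. Tropp (2008).

*Proof of Lemma 10.* We may assume that all $Z_i$ are nonzero, so $M\le2^N$. Put $\gamma_i=\dim Z_i/|\mathcal Y|$ and $\gamma=\eta^4N^{-3}$. Let the columns of $A_i$ be an orthonormal basis of $Z_i$. By symmetry, each row of $A_i$ has squared norm $\gamma_i\le\gamma$. Draw the $p_i$ independently from the Haar measure of the compact torus $\{p\in T:|p|\equiv1\}$, and put $U_i=\operatorname{diag}(p_i)A_i$.

*One subspace.* Drop the index $i$ from $U_i$, $A_i$ and $p_i$. Fix a vector $v$ with $|v|\le1$ and an orthogonal projection $G$, and let $G^\circ$ be the off-diagonal part of $G$. We claim that
$$\mathbf E|U^*v|^2\le\gamma_i,\qquad\|U^*v\|_q\le C\sqrt{N\gamma},\qquad\|U^*G^\circ U\|_q\le CN\sqrt\gamma. \tag{10}$$

Suppose first that the $p(y)$ are independent and uniform on the circle. The first bound is then a direct computation, and the second follows from (9).

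For the third, let $D$ be the coordinate projection onto a uniformly random subset of $\mathcal Y$, so that $G^\circ=4\,\mathbf E[DG(I-D)]$. Condition on this subset and on the values of $p$ on it. Then
$$U^*DG(I-D)U=\sum_yp(y)\,u_yA_y,\qquad u_y=U^*DG\delta_y,$$
where $A_y$ is row $y$ of $A$ and $y$ runs over the complement of the subset. The two norms on the right of (9) are at most $\gamma$ and $\max_y|u_y|^2$. By the second bound in (10), the $L^q$ norm of $\max_y|u_y|$ is at most $2^{N/q}C\sqrt{N\gamma}$. The third bound follows.

Now return to the Haar measure. A monomial $\prod_yp(y)^{a(y)}$ has mean zero unless $a\perp V_k$. We have $V_k^\perp=(-1)^{|x|}V_{N-k-1}$, and a nonzero member of this space has at least $2^{k+1}$ nonzero entries. This is the fact behind the neighborliness theorem of T. Kahle (2010). Since $2q<2^{k+1}$, the expectations of $|U^*v|^2$, $|U^*v|^q$ and $\operatorname{tr}(U^*G^\circ U)^q$ are the same as in the independent case. Passing between the trace and the norm costs a factor of at most $2^{N/q}$. This proves (10).

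*Adding the subspaces in turn.* Let $G_i$ be the orthogonal projection onto the Hermitian complement of $\sum_{j\le i}p_jZ_j$, with $G_0=I$. Put
$$\xi_i(y)=\frac{|U_i^*G_{i-1}\delta_y|^2}{G_{i-1}(y,y)},$$
with value zero if the denominator vanishes. By (10), Markov's inequality and a union bound, with probability $1-o(1)$ we have, for all $i$ and $y$,
$$\xi_i(y)\le\kappa:=CN\gamma,\qquad\|U_i^*G_{i-1}^\circ U_i\|\le\varepsilon:=CN\sqrt\gamma. \tag{11}$$
Both $\kappa$ and $\varepsilon$ are $o(\eta^2)$.

Put $\sigma=\eta/4$ and $\tau_i=1-\sigma-(1+\sigma)\sum_{j\le i}\gamma_j$, so that $\tau_i\ge\eta/2$. Consider
$$S_i(y)=\sum_{j\le i}\frac{\min\{\xi_j(y),\kappa\}-\gamma_j}{\tau_{j-1}},\qquad\theta=\frac{\sigma\eta^2}{16\kappa}.$$
The first bound in (10) and the inequality $e^z\le1+z+z^2$ on $[0,1]$ show that
$$\exp\Big(\theta S_i(y)-4\theta^2\kappa\eta^{-2}\sum_{j\le i}\gamma_j\Big)$$
is a supermartingale. Hence the probability that $\max_iS_i(y)>\sigma/2$ is at most $\exp(-\sigma^2\eta^2/(64\kappa))\le\exp(-N^2/C)$. We can therefore fix $p_1,\dots,p_M$ such that (11) holds and $S_i(y)\le\sigma/2$ for all $i$ and $y$.

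We show by induction on $i$ that the sum $\sum_{j\le i}p_jZ_j$ is direct and that $G_i(y,y)\ge\tau_i$ for all $y$. Suppose that this holds up to $i-1$. Then (11) gives
$$H:=U_i^*G_{i-1}U_i\succeq(\tau_{i-1}-\varepsilon)I\succ0 .$$
So $p_iZ_i$ is independent of the earlier subspaces, and $G_i=G_{i-1}-G_{i-1}U_iH^{-1}U_i^*G_{i-1}$. Therefore
$$G_i(y,y)\ge G_{i-1}(y,y)\Big(1-\frac{\xi_i(y)}{\tau_{i-1}-\varepsilon}\Big)\ge G_{i-1}(y,y)\exp\Big(-(1+\sigma)\frac{\xi_i(y)}{\tau_{i-1}}\Big).$$
We multiply these inequalities over the first $i$ steps and use
$$\sum_{j\le i}\frac{(1+\sigma)\gamma_j}{\tau_{j-1}}=\sum_{j\le i}\frac{\tau_{j-1}-\tau_j}{\tau_{j-1}}\le\ln\frac{\tau_0}{\tau_i}.$$
The result is $G_i(y,y)\ge e^{-\sigma}\tau_i/\tau_0\ge\tau_i$, which completes the induction. □
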